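# The Smallest Bandwidth of a Consistent Linear Smoother: Fixed Designs and I.I.D. Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $g$ on $[0,1]^p$ is observed at nonrandom points with i.i.d. centered errors and is estimated by a linear smoother $g_n(x)=\sum_i w_{ni}(x)Y_i$. Let $a_n\to0$, with $k_n=na_n^p\geq 1$ nondecreasing. For every error law we give necessary and sufficient conditions for the existence of a design and a smoother of bandwidth $a_n$ that is strongly consistent at every point, completely consistent at every point, or uniformly consistent in probability. The lower bounds cover all designs and all real weights. For a single growing sample, strong consistency for all errors with a finite $r$th moment, $1<r<\infty$, is attainable exactly when $\liminf k_n/(\log n)^{1/(r-1)}>0$. For integrable errors the condition is $\liminf \log k_n/\sqrt{\log n}>0$. Georgiev's bandwidth conditions for complete consistency are shown to be best possible.

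*Key words and phrases:* nonparametric regression, fixed design, linear smoother, bandwidth, lower bound, law of large numbers, complete convergence.

## 1. Introduction

Let $A=[0,1]^p$, and suppose that a bounded function $g$ on $A$ is observed through

$$Y_i^{(n)}=g(x_i^{(n)})+\varepsilon_i^{(n)},\qquad i=1,\dots,n, \tag{1.1}$$

with nonrandom design points and independent centered errors. Georgiev [8] gave sufficient conditions for the pointwise consistency of the linear smoother

$$g_n(x)=\sum_{i=1}^n w_{ni}(x)Y_i^{(n)}, \tag{1.2}$$

whose weights are nonrandom and may have either sign. In his main example, progress is measured by how small the bandwidth $a_n$ is allowed to be. Put $k_n=na_n^p$. For weights of order $1/k_n$, his Theorems 4–6 give

- strong consistency if $k_n/(n\log\log n)^{1/2}\to\infty$ and the errors have bounded moments of some order above 2;
- complete consistency if $k_n\geq cn^{1/(r-1)}$ and the errors are dominated by a variable with a finite $r$th moment;
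- complete consistency if $k_n/\log n\to\infty$ and the errors are bounded.

Later work on (1.2) has extended such sufficient conditions to dependent errors; see, for instance, Wang *et al.* [20]. Converse results for weighted sums concern a given array of weights or the worst array in a class (Jamison, Orey and Pruitt [12], Pruitt [17], Chen, Zhu and Fang [4]).

Sharper results exist for particular estimates, mostly with random design. For nearest neighbor estimates and bounded responses, Devroye [5] identified $k_n/\log n\to\infty$ as the condition for complete consistency and, for regular $k_n$, $k_n/\log\log n\to\infty$ as the condition for strong consistency. Mukerjee [16], Kozek, Leslie and Schuster [14], and Walk [19] proved strong laws under first moment assumptions, the standard case being $k_n$ equal to a power of $n$. For uniform consistency of kernel estimates see Einmahl and Mason [6].

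We ask how small the bandwidth can be when both the weights and the design are chosen as well as possible. For i.i.d. errors we answer this for every error law. We know of no earlier lower bound for this problem that covers all weights and designs.

The second and third conditions above turn out to be unimprovable. In the first, for a single growing sample, the square root of $n$ can be replaced by $(\log n)^{1/(r-1)}$ and by nothing smaller. With only a first moment the threshold is $\exp(c\sqrt{\log n})$. It is attained by an estimate that is updated very rarely, while the ordinary nearest neighbor estimate fails at this bandwidth.

Section 2 contains the statements and an example, and Section 3 the proofs.

## 2. Results

From now on the errors in each row are i.i.d. with a law $F$ of mean zero, and $\|\cdot\|$ is the maximum norm. We omit the superscript $(n)$. The model is called *sequential* if $x_i$ and $\varepsilon_i$ do not depend on $n$. We always assume that

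$$a_n\to0,\qquad k_n=na_n^p\ \text{ is nondecreasing},\qquad 1\leq k_n\leq n. \tag{2.1}$$

We say that (1.2) *has bandwidth $a_n$ at $x$* if there are $c,D>0$ such that

$$\sum_{i=1}^n|w_{ni}(x)|\,I_{\{\|x_i-x\|\leq Da_n\}}\geq c\qquad\text{for all large }n. \tag{2.2}$$

It has bandwidth $a_n$ *uniformly* if $c$, $D$ and the range of $n$ do not depend on $x$.

Nothing is assumed about the remaining weights. Condition (2.2) holds for every linear smoother whose bias at $x$ is at most $Ca_n$ for all 1-Lipschitz $g$ with $|g|\le1$, as one sees by taking $g(y)=(2Ca_n-\|y-x\|)_+$. Thus our lower bounds also limit the bias of spline and series estimates.

The positive results use only the *dyadic design*, which lists the grids $\{0,2^{-l},\dots,1\}^p$, $l=0,1,\dots$, in turn and without repetitions. They use only *local averages*, for which $g_n(x)$ is the arithmetic mean of a nonrandom set of $Y_i$ with $\|x_i-x\|\leq Da_n$, where $D$ is a constant. These have bandwidth $a_n$ uniformly and satisfy conditions (2.1)–(2.3) of [8].

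For integers $m\ge1$, real $k\geq1$ and $\delta>0$, define

$$q(m,\delta)=P\{|\varepsilon_1+\dots+\varepsilon_m|>\delta m\},$$

$$Q(k,\delta)=\min_{m\leq k}q(m,\delta),\qquad R(k,\delta)=\min_{m\leq k}\frac{q(m,\delta)}{\log_2(2k/m)}.$$

Both $Q$ and $R$ are nonincreasing in $k$. Our main result concerns strong consistency.

**Theorem 1.** *In the sequential model, consider the condition*

$$\sum_{n=1}^\infty \frac{R(k_n,\delta)}{n}<\infty\qquad\text{for all }\delta>0. \tag{2.3}$$

(a) *If* (2.3) *holds, there is a local average on the dyadic design such that $g_n(x)\to g(x)$ with probability* 1 *at every continuity point of every bounded $g$.*

(b) *If* (2.3) *fails, then for every design the following holds at Lebesgue almost every $x\in A$: no linear smoother with bandwidth $a_n$ at $x$ satisfies $g_n(x)\to g(x)$ with probability* 1, *for any $g$.*

The exceptional set in (b) is needed, since a design may put every second observation at the same point.

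The next two theorems allow triangular designs. Complete convergence, in the sense of Hsu and Robbins [11], means that $\sum_nP\{|g_n(x)-g(x)|>\delta\}<\infty$ for all $\delta>0$.

**Theorem 2.** *Both parts of Theorem* 1 *hold in the model* (1.1) *if convergence with probability* 1 *is replaced by complete convergence and* (2.3) *by*

$$\sum_{n=1}^\infty Q(k_n,\delta)<\infty\qquad\text{for all }\delta>0. \tag{2.4}$$

**Theorem 3.** *Consider the condition*

$$a_n^{-p}Q(k_n,\delta)\to0\qquad\text{for all }\delta>0. \tag{2.5}$$

(a) *If* (2.5) *holds, there is a local average on the dyadic design such that $\sup_A|g_n-g|\to0$ in probability for every continuous $g$.*

(b) *If* (2.5) *fails, this convergence fails for every design, every linear smoother having bandwidth $a_n$ uniformly, and every $g$.*

In Theorem 1(a) the null event depends on $x$. Removing this dependence requires nearly as much as uniform consistency.

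**Theorem 4.** *In the sequential model with any design, let the weights be Lebesgue measurable in $x$ and have bandwidth $a_n$ uniformly. Suppose that for some $g$, outside a single null event, $g_n(x)\to g(x)$ for all $x\in A$. Then $a_n^{-p}Q(k_n,\delta)$ is bounded for every $\delta>0$.*

We now turn to moment classes. Let $\mathcal F_r$ be the class of centered laws with a finite $r$th moment, and $\mathcal F_\infty$ the class of centered laws with bounded support. In the sequential model consider three properties:

- **(S)** for every $x$, $g_n(x)\to g(x)$ with probability 1;
- **(C)** for every $x$, $g_n(x)\to g(x)$ completely;
- **(U)** with probability 1, $g_n(x)\to g(x)$ for every $x$.

Write $u_n\succeq v_n$ for $\liminf u_n/v_n>0$.

| Errors | (S) | (C) | (U) |
|---|---|---|---|
| $r=1$ | $\log k_n\succeq\sqrt{\log n}$ | never | $k_n\succeq n/\log n$ |
| $1<r\leq2$ | $k_n\succeq(\log n)^{1/(r-1)}$ | never | $k_n\succeq n^{1/r}$ |
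| $2<r<\infty$ | $k_n\succeq(\log n)^{1/(r-1)}$ | $k_n\succeq n^{1/(r-1)}$ | $k_n\succeq n^{1/r}$ |
| $r=\infty$ | $k_n/\log\log n\to\infty$ | $k_n/\log n\to\infty$ | $k_n/\log n\to\infty$ |

**Theorem 5.** *Fix $r$ and one of the three properties.*

(a) *If the entry of the table holds, a single local average on the dyadic design has the property for all $F\in\mathcal F_r$ and all continuous $g$. In case* (U) *the convergence is uniform in $x$.*

(b) *If the entry fails, there is a symmetric $F\in\mathcal F_r$, depending only on $r$ and $(a_n)$, for which* (2.3) *fails in case* (S), (2.4) *fails in case* (C), *and $a_n^{-p}Q(k_n,\delta)$ is unbounded for some $\delta$ in case* (U).

Below the threshold, therefore, one error law defeats every design and every smoother covered by Theorems 1, 2 and 4, respectively. This includes smoothers chosen with knowledge of that law.

The sufficiency of column (C) is due to Georgiev [8], and the orders in the first two entries of the last row are those of Devroye [5]. The other positive entries with $r>1$ follow quickly from classical inequalities. Our contributions are the criteria for individual laws, the lower bounds, and the two constructions for $r=1$.

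**Example.** Fix $\theta>1$. For $\lceil\theta^{s^2}\rceil\leq n<\lceil\theta^{(s+1)^2}\rceil$, let $g_n(x)$ be the mean response at the $\lceil\theta^s\rceil$ nearest neighbors of $x$ among the first $\lceil\theta^{s^2}\rceil$ dyadic points. The proof of Theorem 5 shows that this estimate is strongly consistent for all $F\in\mathcal F_1$, with $k_n=\exp(3\sqrt{\log\theta\,\log n})$ for large $n$.

Compare the ordinary $k_n$-nearest neighbor estimate on the same design, with $p=1$, $k_n=\lfloor\exp\sqrt{\log n}\rfloor$ and symmetric errors. At $n=2^l+1$ it uses $m_l=k_{2^l+1}$ points, of which at least $(m_l-1)/2$ belong to no earlier grid. By Lemma 1 below, strong consistency forces $\sum_lm_lP\{|\varepsilon_1|>m_l\}<\infty$. Since $\sum_{m_l<t}m_l$ has order $t\log t$, this estimate needs $E|\varepsilon_1|\log^+|\varepsilon_1|<\infty$.

*Remark.* Theorem 4 of [8] does not hold for arbitrary triangular arrays of errors. With independent rows, strong and complete convergence coincide. Take $2<r<3$, $1/2<s<1/(r-1)$ and $k_n=\lfloor n^s\rfloor$. The $k_n$-nearest neighbor weights on the dyadic design satisfy the hypotheses of that theorem. Yet by Theorems 2 and 5(b), its conclusion fails at almost every $x$ for some $F\in\mathcal F_r$.

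## 3. Proofs

The lower bounds rest on two steps. Lemma 2 extracts a well concentrated arithmetic mean from any well concentrated weighted sum. The proof of Theorem 1 then bounds how long one observation can stay in a shrinking window, which produces the logarithm in $R$.

Several devices are borrowed. Lemma 1 is a form of Lévy's inequality. The use of one large summand goes back to Erdős [7], and that of the largest weight an observation ever receives to [12]. Lemma 2 uses a stopping argument of the type in Hoffmann-Jørgensen [10] and an additive logarithmic functional in the spirit of Latała [15]. Smoothing parameters held constant over long stretches appear in Walk [18].

Let $\eta_i=\varepsilon_i-\varepsilon_i'$, where $(\varepsilon_i')$ is an independent copy of the errors. Let $\tilde q,\tilde Q,\tilde R$ denote $q,Q,R$ for the law of $\eta=\eta_1$. The first lemma holds for any independent symmetric $\eta_i$.

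**Lemma 1.** *Let $Z_t=\sum_ib_{ti}\eta_i$, $t=1,2,\dots$, be finite sums, not necessarily distinct. Let the index sets $I_t$ be disjoint, and put $Z_t'=\sum_{i\in I_t}b_{ti}\eta_i$ and $\pi=P\{\sup_t|Z_t|>\delta\}$. Then $P\{\sup_t|Z_t'|>\delta\}\leq2\pi$. If $\pi\leq1/4$, then $\sum_tP\{|Z_t'|>\delta\}\leq4\pi$.*

*Proof.* Let $E_t$ be the event that $t$ is the first index with $|Z_t'|>\delta$. Reversing the signs of all $\eta_i$ with $i\notin I_t$ preserves $E_t$ and turns $Z_t$ into $2Z_t'-Z_t$. Hence $P(E_t)\leq2P(E_t\cap\{|Z_t|>\delta\})$, and summation gives the first claim. The $Z_t'$ are independent, so $\sum_tP\{|Z_t'|>\delta\}\leq-\log(1-2\pi)\leq4\pi$. ∎

**Lemma 2.** *Let $I$ be finite, $u_i>0$ and $\sum_Iu_i\geq1$. Put $m_i=\max(1,\lfloor1/u_i\rfloor)$ and $\pi=P\{|\sum_Iu_i\eta_i|>\delta\}$. If $\beta>0$ and $4\pi\leq\beta\leq1/4$, there is $I'\subset I$ with $\sum_{I'}1/m_i\geq1/2$ and*

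$$\tilde q(m_i,48\delta)\leq m_iP\{u_i|\eta|>\delta\}+2\beta^4,\qquad i\in I'. \tag{3.1}$$

*Moreover, whatever the value of $\pi$,*

$$\tilde Q(4|I|,48\delta)\leq17\pi. \tag{3.2}$$

*Proof.* Put $Z=\sum u_i\eta_i$, $X_i=u_i\eta_iI_{\{u_i|\eta_i|\leq\delta\}}$ and $X=\sum X_i$. Since $2X-Z$ has the law of $Z$, we have $P\{|X|>\delta\}\leq\beta/2$. By Lévy's inequality, the partial sums of the $X_i$, started at any fixed index, leave $[-\delta,\delta]$ with probability at most $\beta$. At the moment of leaving, their modulus is at most $2\delta$. Restarting at each such moment gives $P\{|X|>2l\delta\}\leq\beta^l$ for $l\geq0$.

With $\tau=(4\delta)^{-1}\log(1/\beta)$ it follows that

$$Ee^{\tau X}\leq\sum_{l\geq0}\beta^{-(l+1)/2}\beta^l\leq2\beta^{-1/2}\leq\beta^{-1}.$$

So the nonnegative numbers $\varphi_i=\log Ee^{\tau X_i}$ have sum at most $\log(1/\beta)$. Let $I'=\{i:m_i\varphi_i\leq2\log(1/\beta)\}$. Then $\sum_{I\setminus I'}1/m_i\leq1/2$, whereas $\sum_I1/m_i\geq\sum_I\min(1,u_i)\geq1$.

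Let $i\in I'$. Since $m_iu_i\geq1/2$, the event defining $\tilde q(m_i,48\delta)$ implies $u_i|\eta_1+\dots+\eta_{m_i}|>24\delta$. Then either one summand exceeds $\delta$ in modulus, or a sum of $m_i$ independent copies of $X_i$ exceeds $24\delta$ in modulus. The latter has probability at most $2\exp(m_i\varphi_i-24\tau\delta)\leq2\beta^4$. This proves (3.1).

For (3.2) we may assume $\pi\leq1/16$. Take $\beta=4\pi$, or let $\beta\downarrow0$ if $\pi=0$. The indices in $I'$ with $m_i\leq4|I|$ have $\sum1/m_i\geq1/4$, and $\sum_IP\{u_i|\eta|>\delta\}\leq4\pi$ by Lemma 1. Hence one of these indices has $m_iP\{u_i|\eta|>\delta\}\leq16\pi$. Finally, $2(4\pi)^4\leq\pi$. ∎

When applying Lemma 2 we discard zero weights. The signs of the others do not matter, by symmetry.

**Lemma 3.** *For $L\geq1$ and $\delta>0$ there is $C=C(F,L,\delta)$ such that, for all $k\geq1$,*

$$Q(k,4L\delta)\leq C\tilde Q(Lk,\delta),\qquad R(k,4L\delta)\leq C\tilde R(Lk,\delta).$$

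*Proof.* For each $t>0$ we have $q(m,2t)\leq C_t\,\tilde q(m,t)$ for all $m$. For large $m$ this follows from $\tilde q(m,t)\geq q(m,2t)(1-q(m,t))$ and the weak law. For the finitely many other $m$, it suffices that $\tilde q(m,t)=0$ implies $q(m,t)=0$. This follows by taking the conditional expectation of $\eta_1+\dots+\eta_m$ given the $\varepsilon_i$.

Now let $m\leq Lk$ and $m'=\min(m,\lfloor k\rfloor)\geq m/(2L)$. Lemma 1 gives $\tilde q(m',2L\delta)\leq2\tilde q(m,\delta)$. Also $\log_2(2Lk/m)\leq(1+\log_2L)\log_2(2k/m')$. Both claims follow. ∎

**Lemma 4.** *Let $f_t\geq0$ be measurable with $\int_Af_t\leq C$, and let $d_t\geq0$ with $\sum d_t=\infty$. For almost every $x$ there is an integer $L\geq1$ such that $\sum_{t:f_t(x)\leq L}d_t=\infty$.*

*Proof.* Suppose the exceptional set has measure $\lambda>0$, and take $L\geq4C/\lambda$. The sum is bounded on a set $E$ of measure at least $\lambda/2$. Each set $E\cap\{f_t\leq L\}$ has measure at least $\lambda/4$. So the integral of the sum over $E$ is infinite, a contradiction. ∎

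We need two more facts. First,

$$\sum_s q(\lceil\theta^s\rceil,\delta)<\infty\qquad\text{for all }\theta>1,\ \delta>0. \tag{3.3}$$

Indeed, by the strong law, the means of an i.i.d. sequence over consecutive disjoint blocks of these lengths tend to zero. They are independent, so the Borel–Cantelli lemma applies.

Second, for $m\leq\nu$ let $\bar Y(x;m,\nu)$ be the mean response at the $m$ nearest neighbors of $x$ among the first $\nu$ dyadic points, with ties broken by index. These neighbors satisfy

$$\|x_i-x\|\leq6(m/\nu)^{1/p}. \tag{3.4}$$

This is trivial if $\nu<2^p$. Otherwise the last complete grid has mesh $2^{-l}\leq3\nu^{-1/p}$, and the ball of radius $\lceil m^{1/p}\rceil2^{-l}$ about $x$ contains either $m$ grid points or all of $A$.

The random part of $\bar Y(x;m,\nu)$ exceeds $\delta$ in modulus with probability $q(m,\delta)$. The bias of a local average tends to zero at continuity points of $g$, and uniformly if $g$ is continuous. So in the constructions we check only the radius and the random part, and only for large $n$.

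*Proof of Theorem 1.* Let $J$ run through $1,2,4,8,\dots$, and put $\kappa_J=k_{2^J}$. By monotonicity, the series in (2.3) converges if and only if $\sum_JJR(\kappa_J,\delta)<\infty$.

(a) Choose $\delta_J\to0$ so slowly that $\sum_JJR(\kappa_J,\delta_J)<\infty$. Let $m_J$ attain the minimum in $R(\kappa_J,\delta_J)$, and put $\lambda_J=\log_2(2\kappa_J/m_J)\in[1,J+1]$. In the range $[2^J,2^{2J})$ take as update times the numbers $2^{J+t\lfloor\lambda_J\rfloor}$, $t=0,1,\dots$. There are at most $4J/\lambda_J$ of them.

For $n$ in this range let $g_n(x)=\bar Y(x;m_J,\nu)$, where $\nu$ is the last update time not exceeding $n$. Since $n\leq2^{\lambda_J}\nu$, we have $m_J/\nu\leq2\kappa_J/n\leq2a_n^p$. By (3.4), $g_n$ is a local average. Its random part at $x$ exceeds $\delta_J$ for some $n$ in the range with probability at most $4JR(\kappa_J,\delta_J)$. The Borel–Cantelli lemma proves (a).

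(b) Put $K_J=\kappa_{2J}$ and fix $\delta_0$ with $\sum_JJR(K_J,\delta_0)=\infty$.

*Step 1: large windows do not cause the divergence.* Suppose $J\geq16$ and $\log_2K_J\geq\sqrt J$. There are at least $\sqrt J/8$ integers $s$ in $[\sqrt J/4,\sqrt J/2]$, and each has $\log_2(2K_J/2^s)\geq\sqrt J/2$. Hence

$$JR(K_J,\delta_0)\leq16\sum_{\sqrt J/4\leq s\leq\sqrt J/2}q(2^s,\delta_0).$$

Each $s$ occurs for at most three $J$, so these terms have a finite sum by (3.3). The series therefore diverges over $\mathcal J=\{J:\log_2K_J<\sqrt J\}$.

*Step 2: the windows at a typical point.* It suffices to treat each integer $D\geq1$ in (2.2) separately. Put $H_J=D^pK_J$ and $\rho_i=i\|x_i-x\|^p$. For $J<j\leq2J$ define

$$W_j=\{i\leq2^j:\|x_i-x\|^p\leq H_J2^{-j}\},\qquad h_j(x)=\sum_{i\in W_j}(H_J\rho_i)^{-1/2}.$$

The set $W_j$ contains all indices counted in (2.2) for $n=2^j$. Since $\int_{\|y\|^p\leq t}\|y\|^{-p/2}dy=2^{p+1}\sqrt t$,

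$$\int_Ah_j\leq H_J^{-1/2}\,2^{p+1}(H_J2^{-j})^{1/2}\sum_{i\leq2^j}i^{-1/2}\leq2^{p+2}.$$

By Lemma 4, for almost every $x$ there is $L\geq1$ such that

$$\sum_{J\in\mathcal J'}JR(K_J,\delta_0)=\infty,\qquad\mathcal J'=\Big\{J\in\mathcal J:\sum_{J<j\leq2J}h_j(x)\leq LJ\Big\}. \tag{3.5}$$

The sets $\{x:\rho_i<(1+\log_2i)^{-2}\}$ have summable measures. So for almost every $x$ there is also $\gamma>0$ with $\rho_i\geq\gamma(1+\log_2i)^{-2}$ for all $i$. Fix an $x$ with both properties. This choice does not involve the weights.

The relation $i\in W_j$ means $i\leq2^j\leq iH_J/\rho_i$. Thus an index $i$ in $U_J=\bigcup_{J<j\leq2J}W_j$ has $\rho_i\leq H_J$, and it belongs to at most

$$\ell_i=\log_2(2H_J/\rho_i) \tag{3.6}$$

of these windows. For large $J\in\mathcal J'$ and $i\in W_j$ we also get

$$i\geq2^j\gamma(1+2J)^{-2}D^{-p}2^{-\sqrt J}>2^{j-2\sqrt J}. \tag{3.7}$$

In particular $U_J\subset(2^{J/2},2^{2J}]$ for large $J\in\mathcal J'$. Delete the small elements of $\mathcal J'$, and keep only a parity of $\log_2J$ for which the series in (3.5) still diverges. The sets $U_J$, $J\in\mathcal J'$, are now disjoint.

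*Step 3: many window sums are concentrated.* Suppose a smoother satisfies (2.2) at $x$ and $g_n(x)\to g(x)$ with probability 1. Subtracting an independent copy gives

$$Z_j=c^{-1}\sum_iw_{2^j,i}(x)\eta_i\to0\qquad\text{with probability 1}.$$

Fix any $\delta>0$ and put $u_{ji}=|w_{2^j,i}(x)|/c$ and $\beta_J=48/\sqrt J$. After deleting finitely many more $J$, we have $\beta_J\leq1/4$, $\sum_{W_j}u_{ji}\geq1$, and

$$P\Big\{\sup_{j>\min\mathcal J'}|Z_j|>\delta\Big\}\leq1/4. \tag{3.8}$$

Let $\pi_j=P\{|\sum_{W_j}u_{ji}\eta_i|>\delta\}$. By (3.7), the windows with $J<j\leq2J$ and $j$ in one residue class modulo $\lceil2\sqrt J\rceil$ are disjoint. Lemma 1 and (3.8), applied to each class, give $\sum_{J<j\leq2J}\pi_j\leq3\sqrt J$.

Hence at most $J/4$ of these $j$ have $4\pi_j>\beta_J$. By the definition of $\mathcal J'$, at most $J/2$ have $h_j(x)>2L$. Call the others *good*. There are at least $J/4$ good indices.

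*Step 4: summing over the windows.* For good $j$ apply Lemma 2 on $W_j$, obtaining integers $m_{ji}$ and a set $I_j'$. Remove from $I_j'$ the indices with $m_{ji}>8L(H_J\rho_i)^{1/2}$. They contribute at most $h_j(x)/(8L)\leq1/4$ to $\sum1/m_{ji}$. The remaining set $I_j''$ therefore satisfies $\sum_{I_j''}1/m_{ji}\geq1/4$, and its elements satisfy

$$m_{ji}\leq8LH_J,\qquad\log_2(16LH_J/m_{ji})\geq\max(1,\ell_i/2).$$

For $i\in U_J$ let $v_i=\max_{J<j\leq2J}u_{ji}$, where $u_{ji}=0$ for $i>2^j$. Write $\tilde R_J=\tilde R(8LH_J,48\delta)$. By (3.1),

$$\frac{(\tilde R_J-2\beta_J^4)_+}{m_{ji}}\leq\frac{2P\{v_i|\eta|>\delta\}}{\ell_i},\qquad i\in I_j''.$$

Sum over $i\in I_j''$ and over good $j$. By (3.6) each $i$ occurs at most $\ell_i$ times, so

$$J\tilde R_J\leq2J\beta_J^4+32\sum_{i\in U_J}P\{v_i|\eta|>\delta\}.$$

The first term is $O(1/J)$, which is summable over powers of two. For the second, apply Lemma 1 to the singletons $\{i\}$, $i\in\bigcup_{J\in\mathcal J'}U_J$, pairing each $i$ with a sum $Z_j$ in which $v_i$ is attained. By (3.8), $\sum_iP\{v_i|\eta|>\delta\}\leq1$.

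Thus $\sum_{J\in\mathcal J'}J\tilde R(8LD^pK_J,48\delta)<\infty$ for every $\delta>0$. As $L$ does not depend on $\delta$, Lemma 3 gives a contradiction to (3.5). ∎

In the next three proofs, given the constants $c$ and $D$ of (2.2), with $D$ an integer, put

$$Z_n(x)=c^{-1}\sum_iw_{ni}(x)\eta_i,\qquad I_n(x)=\{i\leq n:\|x_i-x\|\leq Da_n\}.$$

Let $\pi_n(x)$ be the probability that the part of $Z_n(x)$ indexed by $I_n(x)$ exceeds $\delta$ in modulus. Note that $\int_A|I_n(x)|\,dx\leq(2D)^pk_n$.

*Proof of Theorem 2.* (a) Choose $\delta_n\to0$ with $\sum_nQ(k_n,\delta_n)<\infty$. Let $m_n$ attain the minimum in $Q(k_n,\delta_n)$, and use $\bar Y(x;m_n,n)$.

(b) Let $\sum_nQ(k_n,\delta_0)=\infty$. By Lemma 4, for almost every $x$ and every $D$ there is $L$ such that the series diverges over those $n$ with $|I_n(x)|\leq Lk_n$. For large such $n$, (3.2) and Lemma 1 give

$$\tilde Q(4Lk_n,48\delta)\leq17\pi_n(x)\leq34P\{|Z_n(x)|>\delta\}\leq68P\{|g_n(x)-g(x)|>c\delta/2\}.$$

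By Lemma 3, the left side has an infinite sum over these $n$ when $\delta$ is small. ∎

*Proof of Theorem 3.* (a) Choose $\delta_n\to0$ with $a_n^{-p}Q(k_n,\delta_n)\to0$, and let $m_n$ attain the minimum. Divide $A$ into $\lceil1/a_n\rceil^p$ equal cubes, and use $\bar Y(z;m_n,n)$ on the cube with center $z$. A union bound gives the claim.

(b) Put $L=2(2D)^p$. The set $G_n=\{x\in A:|I_n(x)|\leq Lk_n\}$ has measure at least $1/2$. Let $E\subset G_n$ have measure $|E|$, and take a maximal family $z_1,\dots,z_N\in E$ with mutual distances greater than $2Da_n$. Then $N\geq|E|(4Da_n)^{-p}$, and the sets $I_n(z_t)$ are disjoint. By (3.2), for large $n$,

$$|E|(4Da_n)^{-p}\,\tilde Q(4Lk_n,48\delta)\leq17\sum_{t=1}^N\pi_n(z_t). \tag{3.9}$$

Take $E=G_n$. Uniform consistency implies $P\{\max_t|Z_n(z_t)|>\delta\}\to0$, so the right side tends to zero by Lemma 1. Lemma 3 then yields (2.5). ∎

*Proof of Theorem 4.* Keep $L$ and $G_n$ as above. If the conclusion fails, Lemma 3 gives a $\delta>0$ and a subsequence along which

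$$a_n^{-p}\tilde Q(4Lk_n,48\delta)\to\infty. \tag{3.10}$$

Along a further subsequence, the indicators of $G_n$ converge weakly in $L^2(A)$ to a function $\phi\geq0$ with $\int\phi\geq1/2$. By Lusin's theorem, all the weights are continuous on some compact set $B\subset\{\phi>0\}$ of positive measure. Replace $B$ by the support of Lebesgue measure restricted to $B$. Then every nonempty relatively open subset of $B$ has positive measure.

With probability 1, the closed sets $\{x\in B:\sup_{n\geq n_0}|Z_n(x)|\leq\delta\}$, $n_0\geq1$, cover $B$. By Baire's theorem, one of them has interior in $B$. Since $B$ has a countable base, there are a nonrandom $n_0$ and a nonrandom, nonempty, relatively open $O\subset B$ such that

$$\gamma=P\{|Z_n(x)|\leq\delta\text{ for all }x\in O,\ n\geq n_0\}>0.$$

Apply (3.9) with $E=O\cap G_n$, whose measure tends to $\int_O\phi>0$ along the subsequence. To contradict (3.10), it remains to bound $\sum_t\pi_n(z_t)$.

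Write the vector $(Z_n(z_1),\dots,Z_n(z_N))$ as $V_0+V_1+\dots+V_N$, where $V_t$, $t\geq1$, collects the terms with $i\in I_n(z_t)$ and $V_0$ collects the rest. These vectors are independent and symmetric. Let $T$ count the $t\geq1$ for which $V_t$ has maximum norm greater than $\delta$. Then $ET\geq\sum_t\pi_n(z_t)$.

We use Kleitman's theorem [13] (see [3, §4]): if $m$ vectors in a normed space have norms greater than $\delta$, then a closed ball of radius $\delta$ contains at most $\binom m{\lfloor m/2\rfloor}\leq2^m(m+1)^{-1/2}$ of their $2^m$ signed sums. Randomizing the signs of the $V_t$ gives $\gamma\leq E(T+1)^{-1/2}$. Since $T$ is a sum of independent indicators,

$$\gamma^2\leq E\frac1{T+1}=\int_0^1E(1-s)^T\,ds\leq\int_0^1e^{-sET}ds\leq\frac1{ET}.$$

Hence $\sum_t\pi_n(z_t)\leq\gamma^{-2}$. ∎

*Proof of Theorem 5.* (a) For $F\in\mathcal F_r$, $1<r<\infty$, the theorem of Baum and Katz [2] gives $\sum_nn^{r-2}P\{\sup_{m\geq n}|\varepsilon_1+\dots+\varepsilon_m|/m>\delta\}<\infty$ for all $\delta>0$. Consequently

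$$\sum_s2^{s(r-1)}q(2^s,\delta)<\infty. \tag{3.11}$$

If $|\varepsilon_1|\leq M$, Hoeffding's inequality [9] (see also Azuma [1]) gives $q(m,\delta)\leq2\exp(-m\delta^2/(2M^2))$. Let $\langle t\rangle$ denote the largest power of two not exceeding $t$.

*Property (C).* Use $\bar Y(x;m_n,n)$, with $m_n=\langle n^{1/(r-1)}\rangle$ for $2<r<\infty$ and $m_n=\lfloor k_n\rfloor$ for $r=\infty$. In the first case the value $2^s$ occurs $O(2^{s(r-1)})$ times, and (3.11) applies. In the second, use Hoeffding's inequality.

*Property (S), $r>1$.* For $2^j\leq n<2^{j+1}$ use $\bar Y(x;m_j,2^j)$, with $m_j=\langle j^{1/(r-1)}\rangle$ for finite $r$ and $m_j=\lfloor k_{2^j}\rfloor$ for $r=\infty$. The same bounds give $\sum_jq(m_j,\delta)<\infty$.

*Property (U), $r>1$.* Take $m_j=\langle2^{j/r}\rangle$ for finite $r$ and $m_j=\lfloor k_{2^j}\rfloor$ for $r=\infty$. For $2^j\leq n<2^{j+1}$, divide $A$ into $N_j=\lceil(2^j/m_j)^{1/p}\rceil^p$ equal cubes and use $\bar Y(z;m_j,2^j)$ on the cube with center $z$. For finite $r$ we have $N_j=O(m_j^{r-1})$, and each value of $m_j$ occurs at most $r+1$ times. For $r=\infty$ we have $N_j=O(2^j)$ and $m_j/j\to\infty$. In both cases $\sum_jN_jq(m_j,\delta)<\infty$.

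In all these constructions the radius is $O(a_n)$, by (3.4) and the entry of the table.

*Property (S), $r=1$.* Choose $\theta>1$ with $\log k_n\geq3\sqrt{\log\theta\,\log n}$ for large $n$, and use the estimate of the Example. Put $m_s=\lceil\theta^s\rceil$ and $\nu_s=\lceil\theta^{s^2}\rceil$. For $\nu_s\leq n<\nu_{s+1}$ and large $s$ we have $k_n\geq\theta^{3s}$ and

$$nm_s/\nu_s\leq2\theta^{3s+1}\leq2\theta k_n.$$

So the radius is $O(a_n)$, and (3.3) gives strong consistency.

*Property (U), $r=1$.* For $\exp(2^{lp})\leq n<\exp(2^{(l+1)p})$, divide $A$ into $2^{lp}$ equal cubes, numbered $s=2^{lp},\dots,2^{lp+1}-1$, with centers $z_s$. On cube $s$ use

$$\bar Y\big(z_s;\lceil e^{s/4}\rceil,\lceil\exp(2^{lp})\rceil\big).$$

By (3.4) the radius is $O(2^{-l})=O((\log n)^{-1/p})=O(a_n)$. No number $s$ is used twice, so (3.3) gives uniform convergence with probability 1.

(b) In case (S) put $b_n=\log n$ and $\psi(k,m)=\log_2(2k/m)$. In cases (C) and (U) put $\psi=1$, with $b_n=n$ and $b_n=n/k_n$, respectively. Let $\Psi(k,\delta)=\min_{m\leq k}q(m,\delta)/\psi(k,m)$. By monotonicity, (2.3) in case (S) and (2.4) in case (C) imply that $b_n\Psi(k_n,\delta)$ is bounded. In all three cases it is therefore enough to make this sequence unbounded for some $\delta$.

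Let $r<\infty$, and put

$$\Lambda(k)=\sum_{s\geq0:\,2^s\leq k}\psi(k,2^s)2^{s(r-1)}.$$

For $r>1$ we have $\Lambda(k)=O(k^{r-1})$. For $r=1$ it is $O(\log^22k)$ in case (S) and $O(\log2k)$ otherwise. Hence failure of the entry implies that $b_n/\Lambda(k_n)$ is unbounded. For the entries "never" this uses $k_n=o(n)$.

Choose $n_t$, $t\geq1$, with $b_{n_t}\geq4^t\Lambda(k_{n_t})$, and put $\alpha_t=2^{-t}/\Lambda(k_{n_t})$. Define a symmetric law by

$$P\{|\varepsilon_1|=2^s\}=2^{-s}\sum_{t:\,2^s\leq k_{n_t}}\alpha_t\psi(k_{n_t},2^s),\qquad s\geq0,$$

with the remaining mass at zero. Its $r$th absolute moment is $\sum_t2^{-t}=1$, which also shows that the assigned masses total at most 1.

For $m\leq k_{n_t}$, the atom $\langle m\rangle$ gives

$$mP\{|\varepsilon_1|>m/2\}\geq\alpha_t\psi(k_{n_t},m).$$

The right side is at most 1, because $\psi(k,m)\leq\Lambda(k)$. Lemma 1, applied to the symmetric $\varepsilon_i$, now gives $q(m,1/2)\geq\alpha_t\psi(k_{n_t},m)/4$. Thus $b_{n_t}\Psi(k_{n_t},1/2)\geq2^{t-2}$.

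For $r=\infty$ take $\varepsilon_1=\pm1$ with equal probabilities, and let $0<\delta<1$. Requiring the first $\lfloor\delta m\rfloor+1$ signs to be positive and the others to have a nonnegative sum gives $q(m,\delta)\geq2^{-\delta m-2}$. Hence $\Psi(k,\delta)\geq c_\delta2^{-2\delta k}$ with $c_\delta>0$. If the entry fails, then $k_n\leq C\log b_n$ along a subsequence, while $b_n\to\infty$. So $b_n\Psi(k_n,\delta)$ is unbounded for small $\delta$. ∎
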